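# Bicriteria Approximation of Constrained Path Covering on a Shared Network, Independent of Path Length

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Constrained Path Covering Problem asks for a cheapest cover of a set of tasks by resource-constrained paths. Its known approximation ratio is $1+\ln d$, where $d$ bounds the number of tasks of a path. We consider $|K|$ commodities that share one acyclic network, differ in their bases, and may each supply any number of paths. If the $r$ resource budgets may be exceeded by a factor $1+\epsilon$, we find a cover whose number of paths is within $O((1+\log|K|+r/\epsilon)^2)$ of the column generation bound, whatever the number of tasks. The algorithm is randomized, and polynomial for fixed $r$. Path costs lying within a factor $\Delta$ of each other multiply the ratio by $O(\log 2\Delta)$. For arbitrary costs we obtain a weaker ratio, still independent of $d$. A factor $\Omega(\log|K|)$ is necessary unless NP $\subseteq$ BPP. With exact budgets, $\ln d$ is essentially optimal for one commodity and two resources, unless P = NP.

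**Keywords:** transportation planning, constrained path, column generation, integrality gap, approximation.

## 1 Problem statement

Let $G=(V,A)$ be an acyclic graph on $n$ tasks, parallel arcs being allowed. Each commodity $k\in K$ has a source $s^k$ with arcs to some tasks, and a sink $t^k$ with arcs from some tasks. Every arc $e$ has a cost $c_e\ge0$ and weights $w^1_e,\dots,w^r_e\ge 0$, and there are budgets $b_1,\dots,b_r>0$. An $s^k-t^k$ path $p$ is *$\epsilon$-feasible* if $w^\rho(p)\le(1+\epsilon)b_\rho$ for all $\rho$, and *feasible* if this holds with $\epsilon=0$. We look for a cheapest family of feasible paths covering $V$, and assume that a cover exists. The relaxation solved by column generation [5, 13] is

$$LP=\min\Big\{\sum_p c(p)x_p\ :\ \sum_{p\ni v}x_p\ge1\ \ \forall v\in V,\quad x\ge0\Big\},\tag{1}$$

where $p$ ranges over the feasible paths. We write $|x|=\sum_p x_p$.

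This is the Constrained Path Covering Problem (CPCP) of Alfandari [1] on a *shared network*. In [1] there are two resources, one of which counts tasks, and each commodity may have its own graph. Here commodities differ only in their base arcs, as do crews of one qualification stationed at different bases. Unequal budgets are modelled by loading the source arcs, and the tolerance then refers to the largest budget. The integer program of [1] selects one path per commodity, whereas its set covering reformulation and its greedy algorithm may select several. We follow the latter convention.

The ratio $1+\ln d$ of [1] comes from Chvátal's analysis [3], which treats paths as arbitrary sets. We show that on a shared network the dependence on $d$ can be removed, for any number of resources.

**Theorem 1.** *Let $0<\epsilon\le1$ and $\Gamma=1+\log|K|+r/\epsilon$. For CPCP on a shared network, a randomized algorithm covers $V$ by $\epsilon$-feasible paths of total cost*

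*(a) $O(\Gamma^2)\cdot LP$ if every path costs 1;*

*(b) $O(\Gamma^2\log2\Delta)\cdot LP$ if all $\epsilon$-feasible paths have cost in $[c_0,\Delta c_0]$ for some $c_0>0$;*

*(c) $O(|K|(6/\epsilon)^r(1+r/\epsilon))\cdot LP$ for arbitrary costs.*

*The hidden constants are absolute. For fixed $r$, the expected running time is polynomial in the input size and $1/\epsilon$.*

Part (c) is elementary: it solves one flow problem for each commodity and each approximate resource state. The main result is (a), which is exponentially better in both $|K|$ and $r$. No triangle inequality is assumed, and a base need not reach every task. For $r=0$ nothing is violated, and (a) is an $O(1+\log^2|K|)$-approximation for covering an acyclic graph by the fewest $s^k-t^k$ paths. Even there, we know of no earlier ratio better than the minimum of $1+\ln d$ and $O(|K|)$.

The closest other results concern vehicle routing. Nagarajan and Ravi [10] obtain ratio $O(\log 1/\epsilon)$ with a $1+\epsilon$ violation, for one depot and one length constraint in a symmetric metric. Friggstad and Swamy [6] round a path relaxation for one depot and a regret bound. Christalla and Traub [2] cover a digraph by one walk for each of $k$ terminal pairs, without resources, with ratio $O(k)$ in time $n^{O(k)}$. Like them, we start from paths that ignore the terminals.

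Section 2 gives the lower bounds and reduces Theorem 1 to a rerouting subproblem. Section 3 solves that subproblem, and Section 4 lists what remains open.

## 2 Complexity and approximation

Both lower bounds start from an instance of the Set Covering Problem (SCP) with elements $1,\dots,\nu$, unit-cost sets $S_1,\dots,S_\mu$ and optimum $\gamma$. The first explains the tolerance $\epsilon$.

**Proposition 1.** *With exact budgets, one commodity, two resources and unit path costs, CPCP is NP-hard to approximate within $\ln d-O(\ln\ln d)$.*

*Proof.* Put the source at position $0$, task $i$ at position $i$, and the sink at position $\nu+1$. For each $j$, create a source-sink path through the elements of $S_j$, with its own arcs. Let $u_j=(j,(\mu-j)^2)$. An arc of this path from position $a$ to $a'$ has weight vector $(a'-a)u_j$. The budget vector is $b=(\nu+1)(\mu,\mu^2)$, and the first arc carries the extra weight $b-(\nu+1)u_j$.

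A path beginning with this first arc is feasible exactly when the mean of the $u_{j'}$ over its arcs, weighted by $a'-a$, is at most $u_j$. Then $\mu-j'$ has mean at least $\mu-j$ and mean square at most $(\mu-j)^2$, so $j'=j$ on every arc. Hence the feasible paths are the sets $S_j$. SCP with sets of size at most $d$ has the stated hardness [15]. □

The second shows that the dependence on $|K|$ in Theorem 1(a) is right up to the square. It forces unique paths by directions in convex position, a device used for instance by Hesse [7].

**Proposition 2.** *With $r=0$ and unit path costs, the integrality gap of (1) can be $\Omega(\log|K|)$. Unless NP $\subseteq$ BPP, every polynomial algorithm has ratio $\Omega(\log|K|)$ on such instances.*

*Proof.* Let $L=4\nu\mu$, $q=L\mu^2+1$ and $v_j=(j,j^2)$. The tasks are the points of $\{1,\dots,L\}\times\mathbb Z_q^2$, each labelled independently with a uniformly random element. There is one commodity for each pair $(j,z)$ with $j\le\mu$ and $z\in\mathbb Z_q^2$. Its *trace* is $\{(a,z+av_j):1\le a\le L\}$. Its path visits, by increasing $a$, the points of the trace with label in $S_j$. Its base arcs are attached to the two ends of this path, if it is nonempty. The graph $G$ is the union of these paths.

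Take any path of $G$ between these two ends, whose arcs $e$ advance by $a_e$ layers in direction $v_{j_e}$. Then $\sum a_ev_{j_e}=(\sum a_e)v_j$ modulo $q$, hence over the integers. Strict convexity gives $j_e=j$ for all $e$. So each commodity has only its own path.

An integral or fractional SCP cover, repeated for all $z$, gives a cover of $q^2$ times its value. Conversely, fix at most $\gamma q^2/2$ commodities. In each layer, at least half of the points lie on fewer than $\gamma$ of their traces. Each such point is uncovered with probability at least $1/\nu$, independently. So some cover of this size exists with probability at most
$$2^{\mu q^2}e^{-Lq^2/(2\nu)}\le e^{-\mu q^2}.$$
With the remaining probability, the optimum lies between $\gamma q^2/2$ and $\gamma q^2$. Finally $|K|$ is polynomial in $\nu\mu$, SCP has integrality gap $\Omega(\log\nu\mu)$, and its optimum is NP-hard to approximate within $\Omega(\log\nu\mu)$ [4]. □

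Sharing the network is also needed. With separate graphs, any SCP instance with $|K|$ sets is a CPCP instance [1]. One element for each choice of $|K|/2$ sets then gives an integrality gap above $|K|/4$.

We turn to the algorithm. We use the integrality and min-cut theorems for flows with lower and upper bounds [14]. A *fractional cover* of a vertex set $U$ is a weighting of paths that gives weight at least 1 to each vertex of $U$. Its *value* is its total weight. When arcs have lengths, its *length* is the weighted sum of the path lengths.

**Lemma 1.** *In an acyclic graph with nonnegative arc lengths, let $U$ have a fractional cover of value at most $\omega$ and length at most $L$. Then at most $2\omega$ paths, with arbitrary ends and total length at most $L$, cover $U$. They can be found in polynomial time.*

*Proof.* If $U\neq\emptyset$ then $\omega\ge1$. Join a source and a sink to all vertices and put lower bound 1 on the vertices of $U$. Take an integral minimum-length flow of value at most $\lceil\omega\rceil\le2\omega$. □

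Such paths ignore bases and budgets, and repairing one of them will cost a large factor $N$. The purpose of the subproblem is to leave very few of them to repair.

**Definition 1.** *Let $D$ be an acyclic graph with nonnegative arc lengths and a topological order $<$. Let $H\ge1$ be an integer and $\eta>0$.*

- *A* line *is a sequence of at most $H$ paths of $D$, its* segments, *each entirely before the next in the order.*
- *A* detour *of a line is a path of $D$ of length less than $\eta$ joining two vertices $u\le v$ of one segment. It replaces the part of the segment from $u$ to $v$.*
- *A* rerouted line *is a line with detours that replace vertex-disjoint parts.*

**Proposition 3.** *Let $M$ be a multiple of 64. Consider at most $FM$ lines of total length at most $\lambda M$, where $\lambda\le\eta FH$. Let $W$ be a set of vertices, each lying on at least $M$ lines. Let $N\ge1$ and $T=\lceil\log_2(2HN)\rceil$. In expected polynomial time one finds*

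*(i) $O(FT^2)$ rerouted lines, whose detours have total length at most $4T\lambda$, and*

*(ii) at most $(2T+1)F/N$ paths of $D$, of total length at most $(12T+2)\lambda$,*

*such that each vertex of $W$ lies on one of these detours or paths.*

The proof is given in Section 3. We first derive the rounding.

**Proposition 4.** *Let $0<\eta\le1$, and let $x$ be a fractional cover of $W\subseteq V$ by at most $n$ feasible paths. In expected polynomial time one covers $W$ by $O((1+\log|K|+r/\eta)^2)\,|x|$ paths that are $4\eta$-feasible.*

*Proof.* Assume $W\ne\emptyset$, so that $|x|\ge1$. Give each arc $e\in A$ the length $\ell_e=\sum_\rho w^\rho_e/b_\rho$. A feasible path has length at most $r$. Set $M=64n$ and take $\lceil Mx_p\rceil$ copies of each path $p$. This gives at most $2M|x|$ copies.

*Types.* Let $v$ be a task of a feasible path $p$, and let $p'$ be the part of $p$ ending at $v$. The *type* of $(p,v)$ consists of the commodity of $p$ and the integers $\lfloor w^\rho(p')/(\eta b_\rho)\rfloor$, $\rho\le r$. There are at most
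$$N=|K|(\lfloor1/\eta\rfloor+1)^r$$
types. They have the following gluing property.

> (G) If $(p_1,u)$ and $(p_2,v)$ have the same type, follow $p_1$ up to $u$, then a $u-v$ path of length at most $\theta$, then $p_2$ from $v$. The result is an $(\eta+\theta)$-feasible path.

For each $v\in W$ fix a path $p_v\ni v$ in the support of $x$, and let $\tau(v)$ be the type of $(p_v,v)$.

*Cutting the graph.* We use balls of random radius, as in region growing [9]. Let $h$ be uniform in $[0,\eta]$. For $v\in V$ put
$$\alpha(v)=\{\tau(u):u\in W,\ \mathrm{dist}(u,v)\le h\},\qquad \beta(v)=\{\tau(u):u\in W,\ \mathrm{dist}(v,u)\le h\},$$
where distances refer to $\ell$ in $G$. Let $D$ keep the arcs $(u,v)\in A$ with $\alpha(u)\subseteq\alpha(v)$ and $\beta(u)\supseteq\beta(v)$.

By the triangle inequality for distances, a given type violates a given inclusion on arc $e$ with probability at most $\ell_e/\eta$. So a copy loses on average at most $H:=1+\lceil2Nr/\eta\rceil$ arcs. Fix $h$ such that the copies lose at most $2M|x|H$ arcs in all. Only polynomially many values of $h$ need be tried.

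Without its base arcs, a copy that loses $j$ arcs falls into $j+1$ paths of $D$. Group them into at most $1+j/H$ lines. Proposition 3 now applies with $F=4|x|$ and $\lambda=Fr$, and we have $T=O(1+\log|K|+r/\eta)$.

*The rerouted lines.* If the detours of a rerouted line have total length $L$, split them greedily into at most $1+L/\eta$ groups of length at most $2\eta$. Apply each group to the original feasible path of the line. This gives $2\eta$-feasible paths, $O(FT^2)+4T\lambda/\eta$ in all.

*The remaining paths.* Let $Q$ be a path in (ii). Along $Q$ the set $\alpha$ grows and $\beta$ shrinks. So, for each type $\tau$, the vertices $v$ with $\tau\in\alpha(v)\cap\beta(v)$ form a subpath $Q_\tau$. Each $v\in W\cap Q$ lies in $Q_{\tau(v)}$.

Repeatedly take the first untreated $v\in W\cap Q$, together with the part of $Q_{\tau(v)}$ that follows it. No type is used twice, so at most $N$ disjoint subpaths cover $W\cap Q$. Cut them into at most $N+\ell(Q)/\eta$ pieces of length at most $\eta$.

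A piece of $Q_\tau$ is reached within distance $\eta$ from a task of type $\tau$, and reaches a task of type $\tau$ within distance $\eta$. By (G) it extends to a $4\eta$-feasible path. There are at most $(2T+1)F+(12T+2)\lambda/\eta$ pieces.

Altogether we use $O(FT(T+r/\eta))$ paths. □

*Proof of Theorem 1.* Let $\eta=\epsilon/5$, and round each $w^\rho_e$ down to a multiple of $\eta b_\rho/(n+1)$. This does not increase $LP$, and a $4\eta$-feasible path of the rounded instance is $\epsilon$-feasible in the original one. The rounded relaxation is a linear program on flows in the graph of triples (commodity, task, consumed weights). Its size is polynomial for fixed $r$. Solve it, decompose it into paths, and reduce to a basic solution $x$, which has at most $n$ paths.

(a) Apply Proposition 4 with $W=V$.

(b) For $0\le j<S:=1+\lfloor\log_2\Delta\rfloor$, let $x^j$ be the restriction of $x$ to the paths of cost in $[2^jc_0,2^{j+1}c_0)$. Assign each task to some $j$ for which $x^j$ gives it weight at least $1/S$. Apply Proposition 4 to these tasks and $Sx^j$, treating cost as one more resource with budget $2^{j+1}c_0$. If $r=0$ we may take $\epsilon=1$, so this resource changes $\Gamma$ only by a constant factor. We obtain $O(\Gamma^2S)|x^j|$ paths, each of cost at most $2^{j+2}c_0$. Now sum over $j$.

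(c) For $p$ in the support of $x$, the tasks $v$ such that $(p,v)$ has type $\tau$ form a subpath $p_\tau$. At most $1+r/\eta$ of these subpaths are nonempty. Assign each task to a type $\tau$ for which the subpaths $p_\tau$ through it have weight at least $1/N$.

For fixed $\tau$, let $\pi(v)$ be the least cost of such a path $p$ with $v\in p_\tau$. In the union of the $p_\tau$, give a $u-v$ path $Q$ the price
$$\pi(u)+\pi(v)+\sum_{e=(i,j)\in Q}\big(c_e+(\pi(i)+\pi(j))\ell_e/\eta\big).$$
The prices of the subpaths of one path $p$ sum to at most $(3+4r/\eta)c(p)$. By flow integrality for each type, all tasks are covered at total price at most $N(3+4r/\eta)LP$.

Split each path of this cover wherever its cumulated length crosses a randomly shifted grid of step $\eta$. Arc $e$ is removed with probability at most $\ell_e/\eta$. By (G), a piece from $u$ to $v$ extends to a $2\eta$-feasible path at extra cost at most $\pi(u)+\pi(v)$. The expected cost is thus at most the price, and we take the best shift. □

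## 3 Solution of the rerouting subproblem

**Observation.** *Commodities and resources play no role in this section. We keep the notation of Proposition 3 and set $m=M/4$ and $g=M/64$. For a path $P$, we write $P[u,v]$ for its part from $u$ to $v$.*

Sampling lines at a rate independent of $d$ is not enough. A few lines may travel together through many vertices, each vertex lying on a different half of them, and then some vertex is missed. We therefore first make lines follow common paths for as long as they can.

The algorithm works in $T$ rounds. A round starts with a set $U\subseteq W$ covered by $w\le2FH$ paths of total length at most $2\lambda$, called *guides*. It passes on a set that needs only $w/2$ guides.

Assign each vertex of $U$ to one guide through it. Group the vertices $v$ assigned to a guide into *blocks*, according to the value of $\lfloor(\text{length of the guide up to }v)/\eta\rfloor$. There are at most $w+2\lambda/\eta\le4FH$ blocks.

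A *stretch* $(P,B,x,y)$ consists of a segment $P$, a block $B$, a vertex $x\in P\cap B$, and the last vertex $y$ of $P\cap B$. It *spans* the vertices of $B$ from $x$ to $y$, and it *occupies* the vertices of $P[x,y]$. Its detour is $Q[x,y]$, where $Q$ is the guide of $B$. This path has length less than $\eta$.

**Algorithm 1 : creation of stretches**

**Begin**
 **For** $v\in U$ in increasing order, $B$ being its block:
  **While** fewer than $m$ stretches span $v$, and some segment $P\ni v$ has no stretch occupying $v$:
   create the stretch of $P$ and $B$ that starts at $v$
  **End while**
 **End for**
**End.**

Call $v$ *full* if exactly $m$ stretches span it. The output has three properties.

- **(S1)** The stretches of a segment occupy disjoint parts of it, and belong to distinct blocks. Indeed, a new stretch starts after the earlier ones have ended, and a stretch lasts until the last visit to its block.
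- **(S2)** At most $m$ stretches span any vertex $v$. This follows by induction, since those created before the turn of $v$ also span the previous vertex of its block.
- **(S3)** If $v$ is not full, every segment through $v$ has a stretch occupying $v$.

**Lemma 2.** *The vertices of $U$ that are not full are covered by at most $w/2$ paths of total length at most $2\lambda$.*

*Proof.* By (S2), the detours on a guide $Q$ are intervals of depth at most $m$. They can therefore be split into $m$ classes of disjoint intervals. For each class, form a path from $Q$ by replacing each $Q[x,y]$ with the corresponding $P[x,y]$.

We obtain $mw$ paths, of total length at most $2\lambda m+\lambda M$ by (S1). Stretches of one class occupy no common vertex. By (S3), each vertex that is not full lies on at least $M$ of these paths. Give them weight $1/M$ and apply Lemma 1 with $\omega=w/4$. □

The full vertices will be treated by sampling. The union bound rests on the next lemma. Its random revealing order is borrowed from Radhakrishnan [12] and from Palmer and Pálvölgyi [11], who used it to sharpen the bound of [8] on the number of stable matchings.

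Give each stretch an *opening mark* at $x$ and a *closing mark* at $y$. Order the marks of each block, and those of each segment, by their vertices. At a common vertex opening marks come first, and other ties are broken in a fixed way.

Fix $t$ blocks and ignore the marks of all others. Suppose that each mark has a status, *early* or *late*. A *change* is a mark whose status differs from that of the previous mark on its segment. The first mark of a segment is a change if it is late. A vector $z\in\mathbb Z_{\ge0}^t$ is *$Y$-regular* if block $i$ has at least $gz_i$ marks, and declaring exactly the first $gz_i$ of them early, for all $i$, produces at most $Yg$ changes.

**Lemma 3.** *For any $t\ge1$ blocks, there are at most $2\,(23(1+4Y/t))^t$ vectors that are $Y$-regular.*

*Proof.* Fix such a vector and number the blocks in uniformly random order. The *forecast* of a mark of block $s$ is the status of the nearest previous mark on its segment among blocks $1,\dots,s-1$. If there is no such mark, the forecast is early. Let $e_s$ be the number of wrong forecasts in block $s$.

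Each change starts a *run*, that is, a maximal sequence of consecutive marks of equal status on a segment. Marks before the first change are forecast correctly. A run contains a wrong forecast of block $s$ only if its first mark among blocks $1,\dots,s$ belongs to block $s$. Given the set of these $s$ blocks, this has probability at most $1/s$. By (S1), the run has at most two marks of block $s$. Hence $E[e_s]\le2Yg/s$, and with probability at least $1/2$,
$$\sum_{s=1}^t s\,e_s\le4tYg.\tag{2}$$

So there is one order in which at least half of the regular vectors satisfy (2). Fix this order. Let $\varphi_s$ be the number of marks of block $s$ that are forecast early. It depends only on $z_1,\dots,z_{s-1}$, so the integers $\delta_s=z_s-\lfloor\varphi_s/g\rfloor$ determine $z$. As $|gz_s-\varphi_s|\le e_s$, we have $|\delta_s|\le e_s/g+1$, and (2) gives $\sum_s s|\delta_s|\le t(4Y+t)$.

Put $u=1/(4Y+t)$. The number of such integer vectors $\delta$ is at most
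$$e^t\prod_{s=1}^t\sum_{j\in\mathbb Z}e^{-us|j|}\le e^t\prod_{s=1}^t\frac3{us}=\frac{(3e(4Y+t))^t}{t!}\le\big(3e^2(1+4Y/t)\big)^t,$$
where we used $us\le1$ and $t!\ge(t/e)^t$. Finally $3e^2<23$. □

Now let $C=32\ln(7200H^2N)=O(T)$, and sample each line independently with probability $\min(1,C/m)$. Let $Z$ be the set of full vertices spanned by no stretch of a sampled line.

**Lemma 4.** *With probability at least $2/3$, the set $Z$ has a fractional cover of value at most $F/N$ and length at most $12\lambda$.*

*Proof.* Give each arc $e$ of $D$ the capacity
$$\mathrm{cap}(e)=2\cdot\#\{\text{guides through }e\}+\tfrac2m\cdot\#\{\text{segments through }e\}.$$
A fractional cover within these capacities has length at most $4\lambda+2\lambda M/m=12\lambda$. Such covers exist, since single vertices are paths. Suppose that all of them have value above $F/N$. We show that the sample then misses one of a small number of large sets of lines.

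*Step 1: a cut.* Split each vertex $v$ into an uncapacitated arc $(v^-,v^+)$, with lower bound 1 if $v\in Z$. Add uncapacitated arcs from a source to every $v^-$ and from every $v^+$ to a sink. The minimum flow value is the maximum, over all cuts, of the lower bounds leaving the source side minus the capacities entering it.

In an optimal cut, put $\sigma(v)=-1$, $0$ or $1$ according as the source side contains both copies of $v$, only $v^-$, or neither. Call an arc $(u,v)$ *backward* if $\sigma(u)\ge0\ge\sigma(v)$. Then
$$|\{v\in Z:\sigma(v)=0\}|-\sum_{e\text{ backward}}\mathrm{cap}(e)>F/N.\tag{3}$$
We use the following fact repeatedly.

> (B) If $u$ strictly precedes $v$ on a path and $\sigma(u)\ge0\ge\sigma(v)$, the path has a backward arc between them.

Indeed, take the arc entering the first vertex after $u$ with $\sigma\le0$.

By (B), a guide with $j\ge1$ backward arcs has at most $j+1\le2j$ vertices with $\sigma=0$. Its net contribution to (3) is therefore not positive. Let $I$ be the set of vertices $a\in Z$ with $\sigma(a)=0$ whose guide has no backward arc. On that guide, $\sigma=-1$ before $a$ and $\sigma=1$ after $a$. So the vertices of $I$ have distinct guides, and $|I|\le2FH$.

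Let $R$ be the number of backward arcs, summed over all segments. Then (3) gives $|I|-2R/m>F/N$, whence
$$|I|>F/N,\qquad R<m|I|/2.\tag{4}$$

*Step 2: many distinct lines.* Exactly $m|I|$ stretches span vertices of $I$, and each has $\sigma(x)\le0\le\sigma(y)$. By (B), consecutive ones on a segment are separated by a backward arc. If we keep one per segment, at least $m|I|-R\ge m|I|/2$ remain.

For $J\subseteq I$, let $\Lambda(J)$ be the number of lines with a stretch spanning a vertex of $J$. Put each vertex of $I$ in $J$ independently with probability $1/H$. A line has some number $j\le H$ of kept stretches. They span distinct vertices of $I$, because its segments lie one after another in the topological order. The line is thus counted with probability at least $1-(1-1/H)^j\ge j/(2H)$. Therefore
$$E\big[\Lambda(J)-m|J|/8\big]\ge\frac{m|I|}{4H}-\frac{m|I|}{8H}=\frac{m|I|}{8H}.$$
Fix a set $J$ achieving at least this value, and let $t=|J|$. As $\Lambda(J)\le mt$, we get
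$$\Lambda(J)\ge mt/8,\qquad F/(8HN)<t\le2FH.\tag{5}$$

*Step 3: cells.* For a vertex $v$ of a block, let $\mathrm{pos}(v)$ count the opening marks of the block at vertices $\le v$ and its closing marks at vertices $<v$. These are the first $\mathrm{pos}(v)$ marks of the block. A *cell* consists of the vertices of a block with a given index $\lfloor \mathrm{pos}(v)/g\rfloor$.

A stretch that spans some but not all vertices of a cell has a mark counted at the last vertex of the cell and not at the first. There are fewer than $g$ such stretches. So at least $mt/8-gt=mt/16$ lines have a stretch spanning the whole cell of some vertex of $J$. None of these lines is sampled, since $J\subseteq Z$.

*Step 4: regularity.* Consider the $t$ blocks of the vertices $a\in J$, and declare early the marks counted in $\mathrm{pos}(a)$. Early marks lie at vertices with $\sigma\le0$, and late marks at vertices with $\sigma\ge0$.

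On a segment, a late mark and a following early mark lie at different vertices. Indeed, two marks at one vertex belong to one stretch, whose closing mark is late if its opening mark is. By (B), a backward arc separates the two marks. So a segment with $j$ backward arcs has at most $1+2j$ changes. By (4), the total number of changes is at most
$$FHM+2R\le FHM+2FHm=96FHg.$$

Round each $\mathrm{pos}(a)$ down to a multiple of $g$. This alters the status of at most $gt$ marks, and so adds at most $2gt\le4FHg$ changes. The vector of the cell indices of $J$ is therefore $100FH$-regular.

*Step 5: the union bound.* A *witness* is a choice of $t$ blocks, with $t$ in the range (5), and of one cell in each, such that:

- the vector of cell indices is $100FH$-regular;
- at least $mt/16$ lines have a stretch spanning one of these cells entirely.

Witnesses do not depend on the sample. We have found one for which none of these lines is sampled. By Lemma 3 and (5), the number of witnesses with $t$ blocks is at most
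$$\Big(\frac{4eFH}t\Big)^t\cdot2\Big(\frac{23\cdot402\,FH}t\Big)^t\le\Big(\frac{450FH}t\Big)^{2t}\le(3600H^2N)^{2t}.$$
The sample misses the lines of a given witness with probability at most $e^{-Ct/16}=(7200H^2N)^{-2t}$. The total probability is at most $\sum_{t\ge1}4^{-t}=1/3$. □

We can now assemble the rounds.

**Algorithm 2 : rerouting**

**Begin**
 $U\leftarrow W$; obtain guides from Lemma 1, giving weight $1/M$ to every segment
 **Repeat** $T$ times:
  form the blocks and run Algorithm 1
  draw samples until one has at most $12FC$ lines and satisfies the conclusion of Lemma 4
  among the stretches of sampled lines, keep a minimal family spanning the same vertices
  **output** the sampled lines, with the detours of the kept stretches
  **output** a cover of $Z$ given by Lemma 1
  $U\leftarrow\{v\in U: v\text{ is not full}\}$; obtain new guides from Lemma 2
 **End repeat**
 **output** the current guides
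**End.**

*Proof of Proposition 3.* Initially there are at most $2FH$ guides, of total length at most $\lambda$. By Lemma 2, each round halves their number and keeps their length at most $2\lambda$. So at most $2FH/2^T\le F/N$ guides remain at the end.

A sample has at most $4FC$ lines on average. By Markov's inequality and Lemma 4, it is accepted with probability at least $1/3$. The test is a minimum-cost flow computation.

Each round outputs $O(FT)$ lines, and they are valid rerouted lines by (S1). Among three intervals with a common point, one lies in the union of the other two. By minimality, each arc of a guide therefore carries at most two of the kept detours on that guide. These detours have total length at most $4\lambda$.

The cover of $Z$ has at most $2F/N$ paths, of total length at most $12\lambda$. Every full vertex lies on a kept detour or belongs to $Z$, and the other vertices pass to the next round. Summing over the $T$ rounds and adding the last guides gives (i) and (ii). □

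## 4 Conclusion

On a shared network with unlimited paths per commodity, a fixed tolerance on the budgets makes the loss in rounding the column generation bound independent of the number of tasks. For the number of paths, the loss is polynomial in the number of resources and polylogarithmic in the number of bases. We have made no attempt to reduce the constants.

Two questions remain open. The dependence on $|K|$ lies between $\log|K|$ and $\log^2|K|$; our second logarithm comes from drawing a new sample in each round. For costs of unbounded spread $\Delta$, we have proved only the bound of Theorem 1(c), and we do not know whether a ratio polylogarithmic in $|K|$ holds there.
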